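# Normalized Hypergradient Descent Converges to a Median, and Only in Dimensions One and Two

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the long-run behavior of the learning-rate rule in FATHOM (Kan, 2022) when gradients are noisy. The rule multiplies the client learning rate of Federated Averaging (FedAvg) by the exponential of a multiple of the cosine between the last two server updates. We study it with an upper cap on the learning rate, for smooth and possibly non-convex objectives. The outcome depends on the number $d$ of model parameters. For $d\le2$, the learning rate tends to zero in probability, and the model concentrates at the points where the *geometric median* of the stochastic gradient vanishes. These points need not be stationary for the objective. Each of them, even a local maximum, keeps a positive limiting probability. For $d=1$, the error has order $t^{-1/4}$ and an explicit non-Gaussian limit law. For $d=2$, it behaves as $t^{-U/4}$, with $U$ uniform on $[0,1]$. For $d\ge3$, the model approaches a stationary distribution with a density and does not converge to a point. The case $d=1$ settles, for regular noise, the critical case left open by Plakhov and Cruz (2005).

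## 1 Introduction

FedAvg (McMahan et al., 2016) generally needs a decreasing learning rate to remove the errors caused by gradient noise and client drift. Tuning a schedule costs communication, so it is attractive to let the server find one during training. FATHOM does this by raising the learning rate when consecutive updates agree and lowering it when they disagree.

The guarantee in Kan (2022) is conditional on the resulting schedule. Up to factors describing the shape of that schedule, it asks that the average learning rate over $T$ rounds be of order $T^{-1/2}$. This leaves a basic question. *Does the rule anneal the learning rate by itself, and if so, where does the model end up?*

Two features of the rule decide the answer. It is multiplicative, so the learning rate can become small enough to freeze the model. It is also normalized, so the length of such a pause depends only on the directions of the gradients.

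We make the following contributions:

- We prove that the model concentrates on a finite set if and only if $d\le2$, and we identify that set (Theorem 1). The threshold does not depend on the adaptation gain or on the cap.
- We find the limit laws of the last iterate in dimensions one and two (Theorem 2). They follow from exact tail asymptotics for the time between visits to the cap (Theorem 3).
- We show that the expected average learning rate has order $T^{-1/4}$, $1/\log T$ and $1$ for $d=1$, $d=2$ and $d\ge3$, respectively. It does not decay as $T^{-1/2}$ in any dimension.

## 2 Related Work and Justifications for the Question

Baydin et al. (2018) proposed hypergradient descent, including a multiplicative variant. Amid et al. (2022) introduced the normalized exponentiated update that FATHOM carries over to FedAvg. Chu et al. (2025) proved convergence guarantees for hypergradient descent with exact gradients. FedHyper (Wang et al., 2023) uses unnormalized inner products and clips the learning rate away from zero, which excludes the long pauses studied here.

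Kesten (1958) and Delyon and Juditsky (1993) proved convergence for rules that shrink the step size after a disagreement and never enlarge it. Pesme et al. (2020) showed that noise can overwhelm the inner product of successive gradients when it is used to detect stationarity.

The closest work is Plakhov and Cruz (2005). In dimension one, they multiply a capped step size by one constant after an agreement of signs and by another after a disagreement. For continuous noise with median zero, they prove almost sure convergence, to a point near a root, when the product of the constants is below one. They prove almost sure divergence when it is above one. They leave open the case where it equals one, which is exactly the one-dimensional FATHOM rule. We know of no later resolution of that case, or of its analogue in higher dimensions.

Our mechanism has an analogue in subrecoil laser cooling (Bardou et al., 2002). There, holding times proportional to an inverse squared momentum also make dimension two critical. In our problem, both the holding times and the distribution of the places where they begin must be derived from the algorithm. The proofs use regeneration (Athreya and Ney, 1978; Nummelin, 1978) and Malliavin's integration by parts (see Bally and Caramellino, 2011). The Beta and uniform variables in Theorem 2 are the classical limits for the age of a renewal process, due to Dynkin and Lamperti (see Feller, 1971) and to Erickson (1970).

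## 3 Methodology

### 3.1 Problem Definition

The objective is $f=\frac1m\sum_{i=1}^m f_i$ on $\mathbb R^d$. In round $t$, a nonempty cohort $I_t$ is drawn independently from a fixed distribution. Each client $i\in I_t$ starts from $x_t$ and takes $K$ steps with learning rate $\eta_t$, using stochastic gradients $\hat\nabla f_i$. The server update is $-\eta_tg_t$, where

$$g_t=\frac1{|I_t|}\sum_{i\in I_t}\sum_{k<K}\hat\nabla f_i(x_t^{i,k}).$$

We write $u_t=g_t/|g_t|$ for its direction.

### 3.2 FedAvg with the Normalized Exponentiated Update

Fix a gain $\gamma>0$ and a cap $\eta_*>0$. We study

$$x_{t+1}=x_t-\eta_tg_t,\qquad \eta_{t+1}=\min\{\eta_*,\ \eta_t\exp(\gamma\,u_t\cdot u_{t-1})\},\tag{1}$$

started from any $x_0$, any $\eta_0\in(0,\eta_*]$ and any unit vector $u_{-1}$.

This is the update derived in Sections 3.3.1 and 3.3.4 of Kan (2022). The cap enforces the upper bound on the learning rate assumed in that paper's analysis. The full FATHOM implementation also smooths the previous update and uses a regularizer to adapt epochs and batch size. Those two additions are outside our theorems.

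### 3.3 Our Approach: Median Points and Traps

Let $p(\cdot\mid x,\eta)$ be the density of $g_t$ when $(x_t,\eta_t)=(x,\eta)$. At $\eta=0$, all local gradients are evaluated at $x$. Define

$$M(x)=\int\frac g{|g|}\,p(g\mid x,0)\,dg,\qquad \mathcal A=\{x:M(x)=0\}.$$

We call the elements of $\mathcal A$ *median points*. At such a point, $0$ minimizes $v\mapsto\mathbb E|g-v|$, so the geometric median of $g$ vanishes.

The following heuristic guides the proofs. When $\eta_t$ is tiny, the model is trapped at some $x$, and $\log\eta_t$ is a random walk with upward drift $\gamma|M(x)|^2$. The mean duration of the trap is therefore proportional to $|M(x)|^{-2}$. Near a median point $a$, this is comparable to $|x-a|^{-2}$, which is locally integrable exactly when $d\ge3$. For $d\le2$, traps close to $\mathcal A$ should thus take up almost all the time.

The main difficulty is to show that traps begin near $a$ with a finite and positive density. Normalization makes this possible. The learning rates depend only on the directions of the updates, so we can integrate by parts in their lengths while the whole schedule stays fixed.

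## 4 Theoretical Convergence

### 4.1 Assumptions

Throughout, $c$ and $C$ denote positive constants that may change from line to line.

**Assumption 1** (Regular Noise). Given the past, $g_t$ has a positive density $p(\cdot\mid x_t,\eta_t)$. Every moment of $p(\cdot\mid x,\eta)$ is bounded uniformly over $x\in\mathbb R^d$ and $\eta\in[0,\eta_*]$. The function $\log p$ is locally Lipschitz in $(g,x)$, and for some increasing polynomial $Q$ on $[0,\infty)$,

$$|\log p|+|\nabla_{g,x}\log p|\le Q(|g|),\qquad \Big|\log\frac{p(g\mid x,\eta)}{p(g\mid x,0)}\Big|\le\eta\,Q(|g|).$$

**Assumption 2** (Confinement). For all $x$ and $\eta$, we have $x\cdot\int g\,p(g\mid x,\eta)\,dg\ge c|x|-C$.

**Assumption 3** (Nondegenerate Median Points). The set $\mathcal A$ is finite and nonempty. At each $a\in\mathcal A$, the map $M$ is differentiable with invertible Jacobian $J_a$. Also $\liminf_{|x|\to\infty}|M(x)|>0$.

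**Proposition 1.** *Suppose each $\nabla f_i$ is bounded and Lipschitz, with $x\cdot\nabla f_i(x)\ge c|x|-C$. Suppose each local gradient has an independent, centered, additive error $\xi$ with $\mathbb Ee^{c|\xi|}<\infty$. Let its density $q_i$ be positive and $C^1$, with $|\nabla\log q_i(\xi)|\le C(1+|\xi|)$. Then Assumptions 1 and 2 hold.*

*Under full participation, $a\in\mathcal A$ if and only if $-\nabla f(a)$ is the geometric median of the average of the $mK$ errors in a round. If, in addition, the errors are symmetric and $f$ is $C^2$ with nonsingular Hessian at every critical point, then Assumption 3 holds and $\mathcal A$ is the set of all critical points.*

The proof is in Appendix A.

**Remark 1.** Without its regularizer, FATHOM changes the logarithm of the number of epochs by a fixed multiple of the change in $\log\eta_t$. If the two are capped together and at least one local step is always taken, then $K$ is a bounded function of $\eta$ that is constant near zero. Assumptions 1 and 2 still hold in this case.

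### 4.2 Convergence Results

Assumptions 1–3 are in force. Let $\overline\eta_T=\frac1T\sum_{t<T}\eta_t$, and let $a_t$ be a point of $\mathcal A$ nearest to $x_t$. We write $\Rightarrow$ for convergence in distribution.

**Theorem 1.**

1. *If $d\le2$, then $\eta_t\to0$ in probability and $x_t\Rightarrow\sum_{a\in\mathcal A}w_a\delta_a$. All weights $w_a$ are positive, and they do not depend on the initial state.*
2. *If $d\ge3$, the law of $(x_t,\eta_t)$ converges in total variation to a probability law on $\mathbb R^d\times(0,\eta_*]$ that does not depend on the initial state. Its $x$-marginal has a density. In particular, $x_t$ does not approach any closed null set in probability.*
3. *In every dimension, almost surely, the sequence $x_t$ has no limit and $T^\delta\,\overline\eta_T\to\infty$ for every $\delta>1/4$. Moreover, $\mathbb E\overline\eta_T$ has exact order $T^{-1/4}$ for $d=1$, $1/\log T$ for $d=2$, and $1$ for $d\ge3$.*

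Let $\zeta$ denote a standard normal variable.

**Theorem 2.** *If $d=1$, then*

$$t^{1/4}J_{a_t}(x_t-a_t)\Rightarrow B^{-1/4}Y,$$

*where $B\sim\mathrm{Beta}(\frac14,\frac34)$, and $Y$ is independent of $B$ with density proportional to $y\mapsto\mathbb E(\zeta-y^2)^+$. If $d=2$, then*

$$\frac{-4\log|x_t-a_t|}{\log t}\Rightarrow\mathrm{Uniform}[0,1].$$

Both theorems rest on a description of the excursions of the learning rate below its cap. Let $u,u'$ be the directions of two independent samples from $p(\cdot\mid a,0)$, and set

$$\sigma_a^2=\mathbb E(u\cdot u')^2,\qquad \Psi_a(y)=\frac2{\sigma_a^2}\,\mathbb E\big(\sigma_a\zeta-|J_ay|^2\big)^+,\qquad \alpha=\frac12+\frac d4 .$$

**Theorem 3.** *Let $\tau=\min\{t\ge1:\eta_t=\eta_*\}$, and let $z$ range over initial states with $\eta_0=\eta_*$. Then $\sup_z\mathbb P_z(\tau>n)\le Cn^{-\alpha}$. There are bounded functions $\rho_a\ge0$, none identically zero, such that for every bounded continuous $\phi$,*

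$$n^\alpha\,\mathbb E_z\big[\phi\big(a_n,n^{1/4}(x_n-a_n)\big);\ \tau>n\big]\longrightarrow\sum_{a\in\mathcal A}\rho_a(z)\int\phi(a,y)\Psi_a(y)\,dy.\tag{2}$$

The three proofs are in Appendix B.

**Remark 2.** The limit laws in Theorem 2 involve neither $\gamma$ nor $\eta_*$. The number of rounds needed to approach them does depend on these parameters, and we give no bound on it.

**Remark 3.** For $d\le2$, the model leaves the neighborhood of $\mathcal A$ infinitely often, but it is increasingly unlikely to be away at any given round. Thus the critical case of Plakhov and Cruz has almost sure divergence together with convergence in probability to $\mathcal A$.

## 5 Examples

These examples follow from the theorems. We report no simulations.

**Client heterogeneity moves the limit.** Take $d=1$ and three clients with centers $0,0,3$. Let $f_i'(x)$ be $x$ minus the center, clipped to $[-4,4]$. The minimizer of $f$ is $1$. Sample one client uniformly in each round, and use Gaussian errors whose average over the $K$ local steps has standard deviation $s$. With $\Phi$ the normal distribution function,

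$$M(x)=\tfrac13\sum_i\big(2\Phi(f_i'(x)/s)-1\big).$$

This function is nondecreasing, has positive derivative on $(-1,4)$, and has a unique zero $a\in(0,3)$. Hence $x_t\to a$ in probability. As $s\to0$, the point $a$ tends to the median center $0$. The bias persists although the learning rate vanishes in probability.

**Local maxima keep positive probability.** Take a double-well objective in dimension one, with full participation and Gaussian errors, satisfying Proposition 1. The local maximum between the wells belongs to $\mathcal A$, so it has positive limiting weight. Stochastic approximation with standard decreasing step sizes avoids such points almost surely (Pemantle, 1990).

**A third parameter destroys convergence.** Take $f_i(x)=\sqrt{1+|x|^2}$, with full participation and standard Gaussian errors. For every $\gamma$, $\eta_*$ and $K$, we have $x_t\to0$ in probability if and only if $d\le2$.

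## 6 Conclusion and Future Work

Under regular noise, the normalized exponentiated update anneals the learning rate only in dimensions one and two. In those dimensions it selects points by the median of the gradient. The natural next problem is the smoothed rule. During a trap, its drift is the inner product of two different mean directions, so the nonnegativity used in our proofs is no longer automatic. Finite-time bounds for small $\gamma$ also remain open.

## Appendix A. Proof of Proposition 1

The bounds in Assumptions 1 and 2 are preserved by finite mixtures, so fix the cohort. Separate the error in the last local step of one client, and let $\omega$ collect all the other errors. Then

$$p(g\mid x,\eta)=\mathbb E\,q\big(g-G(x,\eta,\omega)\big),$$

where $q$ is a rescaled $q_i$. By induction over the local steps, $|G|\le C(1+|\omega|)$, and $G$ is $C$-Lipschitz in $x$ and $C(1+|\omega|)$-Lipschitz in $\eta$.

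The density $q$ is comparable to $q(\xi)$ on the ball of radius $1/(1+|\xi|)$ about $\xi$. Its exponential moment therefore makes it bounded. Integrating the bound on $\nabla\log q$ and restricting to $|\omega|\le1$ gives

$$e^{-C(1+|g|)^2}\le p\le C.$$

Every first derivative of $\log p$ in $(g,x,\eta)$ is bounded by $C\,\mathbb E[(1+|g|+|\omega|)^2\mid g]$. Bayes' formula gives $\mathbb E[e^{c|\omega|}\mid g]\le C/p$, and hence $\mathbb E[|\omega|^2\mid g]\le C(1+|\log p|)^2$. This is polynomially bounded in $|g|$. The moments of $g$ are bounded because the gradients are. This proves Assumption 1.

Each local iterate $x'$ satisfies $\mathbb E|x'-x|\le C$ and $x\cdot\nabla f_i(x')\ge c|x|-C-C|x'-x|$. This proves Assumption 2.

Under full participation and $\eta=0$, we have $g=K(\nabla f(x)+\bar\xi)$, where $\bar\xi$ is the average error. Thus $M(x)=\nabla F(\nabla f(x))$ with $F(v)=\mathbb E|v+\bar\xi|$. The density of $\bar\xi$ is bounded, continuous and positive, so $F$ is $C^2$ with positive definite Hessian. The unique zero of $\nabla F$ is minus the geometric median of $\bar\xi$.

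For symmetric errors this zero is $0$. Confinement makes $f$ coercive and bounds $|\nabla f|$ below outside a ball. Nondegenerate critical points are isolated, so Assumption 3 follows. ∎

## Appendix B. Proofs of Theorems 1–3

### B.1 The depth of the learning rate

Define the *depth* $\ell_t=\gamma^{-1}\log(\eta_*/\eta_t)$. Then

$$\ell_{t+1}=(\ell_t-u_t\cdot u_{t-1})^+,$$

and $Z_t=(x_t,\ell_t,u_{t-1})$ is a Markov chain. A *cap state* is a state of depth $0$. Let $T_H=\min\{t:\ell_t\ge H\}$.

For a large power of two $\lambda$, we use two auxiliary chains.

- The *$\lambda$-frozen chain* has the same depth recursion. It uses the learning rate $\eta_*e^{-\gamma\ell_t}\mathbf 1\{\ell_t\le\lambda\}$, both in $p$ and in the update of $x$.
- The *reflected chain* is the frozen chain with $\ell_{t+1}$ also truncated above at $2\lambda$.

Constants do not depend on $\lambda$ or, except in B.6, on the initial state. Assumption 1 has three immediate consequences.

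- **(F1)** The density $p$ is uniformly bounded below on bounded sets of $g$. So the conditional law of $u_t$ dominates $c$ times the uniform law on the sphere, and $|M|\le1-c$.
- **(F2)** In total variation, $p(\cdot\mid x,\eta)$ is $C$-Lipschitz in $x$ and within $C\eta$ of $p(\cdot\mid x,0)$. In particular, $M$ is Lipschitz.
- **(F3)** Each one-dimensional marginal of $p$ has density at most $\int|\nabla_gp|\,dg\le C$.

Put $h_t=\ell_t-u_{t-1}\cdot M(x_t)$. Before any truncation of the depth, its increment is

$$\delta_t=-u_t\cdot\big(u_{t-1}+M(x_{t+1})\big)+u_{t-1}\cdot M(x_t).$$

Write $\mathbb E_t$ for expectation given the past. In all three chains, (F1) and (F2) give

$$|\delta_t|\le3,\qquad \mathbb E_t\delta_t=-|M(x_t)|^2+O(\eta_t),\qquad \mathbb E_t\delta_t^2\ge c-C\eta_t.\tag{3}$$

The last bound uses $|u_{t-1}+M(x_t)|\ge c$.

**Lemma 1.** *For all three chains, all initial states and all $H\ge1$,*

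$$\mathbb E\sum_{t<\tau}e^{-\gamma\ell_t/2}\le C,\qquad \mathbb P(T_H<\tau)\le\frac{\ell_0+C}H,\qquad \mathbb E[T_H\wedge\tau]\le CH^2 .$$

*Proof.* Let $j$ be a positive integer. From depth at most $j$, keeping the directions in a narrow cone leads to the cap within $2j+3$ steps. By (F1), this has probability at least $c(j)$. So the expected number of $t<\tau$ with $\ell_t\le j$ is at most $C(j)$.

The function $\psi(h)=-e^{-\gamma h/2}$ is increasing, and is bounded on $[-1,\infty)$. Reflection only lowers $h$. By (3) and Taylor's formula, the drift of $\psi(h_t)$ is at most $-ce^{-\gamma\ell_t/2}$ when $\ell_t>j$, for a large fixed $j$. Summing up to time $\tau$ proves the first bound.

Up to time $\tau$, truncation at the cap occurs at most once and adds at most $1$ to $h$. By (3) and the first bound, $\mathbb Eh_{T_H\wedge\tau\wedge n}\le\ell_0+C$. This proves the second bound.

Before $T_H\wedge\tau$, the process $-(H+5-h_t)^2$ has drift at most $-c+CHe^{-\gamma\ell_t}$, apart from one truncation costing at most $CH$. Summing proves the third bound. ∎

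By the Markov property,

$$\mathbb P(T_H\wedge\tau>n)\le2e^{-cn/H^2}.\tag{4}$$

For the reflected chain, $H=2\lambda+1$ turns this into a bound on $\tau$ itself. Lemma 1 also shows that $\tau<\infty$ almost surely. Taking $H=n^{1/3}$ gives $\mathbb P(\tau>n)\le Cn^{-1/3}$ from cap states.

### B.2 Regeneration

Fix a large $R'$. Let $\nu$ be the law of the cap state $(x,0,v)$ in which $x$ is uniform on the unit ball about $-R'e_1$. The vector $v$ is independent of $x$, and is the direction of a uniform point of the ball $B_0$ of radius $1/10$ about $e_1$.

**Lemma 2.** *The original chain has almost surely finite randomized stopping times $S_1<S_2<\cdots$ such that $Z_{S_i}$ has law $\nu$ independently of $S_1,\dots,S_i$. The gaps are independent, aperiodic, and distributed as $S:=S_1$ under $\mathbb P_\nu$. From $\nu$ or any fixed state, $\mathbb E\sum_{t<S_1}\eta_t<\infty$. In particular,*

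$$\pi=\sum_{k\ge0}\pi_k,\qquad \pi_k=\mathbb P_\nu(S>k,\ \ell_k=0,\ Z_k\in\cdot),$$

*is a finite measure, and $\pi\ge\nu$.*

*Proof.* Let $D$ be the set of cap states with $|x|\le R$. From $D$, three or four steps with $g\in B_0$ lead to a cap state with $|x|\le R+5\eta_*$. Take two more steps $g,g'$, with $g'\in B_0$, ending at a point $x'$ within distance $1$ of $-R'e_1$. This requires $g=(x-x')/\eta_*-g'$.

If $R'$ is large in terms of $R$, this $g$ points close to $e_1$, so both steps stay at the cap. By (F1), the transition kernel satisfies $P^j(z,\cdot)\ge\varepsilon\nu$ for some $\varepsilon>0$, all $z\in D$ and $j\in\{5,6\}$.

Whenever the chain is at some $z\in D$ and no trial is running, start a trial of length $j\in\{5,6\}$, chosen by a fair coin. At its end, declare success with probability $\varepsilon\,d\nu/dP^j(z,\cdot)$, evaluated at the current state. A trial succeeds with probability $\varepsilon$. Given success, the state has law $\nu$, independently of $j$ and of the history before the trial. Let $S_i$ be the success times. The two possible lengths give aperiodicity.

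By Assumption 2,

$$\mathbb E_t|x_{t+1}|^2\le|x_t|^2-c\eta_t|x_t|+C\eta_t.$$

Let $N_{\rm in}$ and $N_{\rm out}$ count the cap visits before $S_1\wedge n$ inside and outside $D$. Lemma 1 gives $\mathbb E\sum_{t<S_1\wedge n}\eta_t\le C\,\mathbb E(1+N_{\rm in}+N_{\rm out})$. Hence

$$cR\,\mathbb EN_{\rm out}\le\mathbb E|x_0|^2+C\,\mathbb E(1+N_{\rm in}+N_{\rm out}),$$

with $c$ and $C$ independent of $R$. Also $\mathbb EN_{\rm in}\le6/\varepsilon$. For large $R$, both expectations are therefore bounded in $n$. The cap is visited infinitely often, so $S_1<\infty$, and the remaining claims follow. ∎

### B.3 Freezing, and the duration of a trap

**Lemma 3.** *From a cap state, the original and frozen chains can be coupled so that the following holds with probability at least $1-Ce^{-c\lambda}$. They use the same $g_t$ for all $t<\tau$, and their positions differ by at most $e^{-c\lambda}$ up to time $\tau$.*

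*Proof.* Couple the vectors $g_t$ maximally at each step. While they agree, the depths agree, and the positions differ by at most

$$\mathcal D=\sum_{t<\tau}\eta_t|g_t|\mathbf 1\{\ell_t>\lambda\},$$

computed along the original chain. Lemma 1 gives $\mathbb E\mathcal D\le Ce^{-\gamma\lambda/2}$. By (F2), a disagreement before $\tau$ has probability at most $Cne^{-\gamma\lambda/2}+Cn^{-1/3}$ for every $n$. Take $n=\lceil e^{\gamma\lambda/4}\rceil$, and apply Markov's inequality to $\mathcal D$. ∎

Start at a cap state. A *$\lambda$-trap* begins when the depth becomes at least $2\lambda$, and ends when it is next at most $\lambda$. The next trap begins when the depth is again at least $2\lambda$.

Let $N$ be the number of traps before $\tau$. Let $X_j$ be their initial positions and $\theta_j$ their durations. For large $\lambda$, Lemma 1 and (4) give

$$\mathbb P(N\ge j)\le(2/3)^j,\qquad \mathbb P\Big(N\ge\lambda\ \text{ or }\ \tau>\lambda^4+\sum_{j\le N}\theta_j\Big)\le Ce^{-c\lambda}.\tag{5}$$

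In the frozen chain, the position is constant during a trap.

**Lemma 4.** *Consider a trap of the frozen chain at $x$, with duration $\theta$, and put $b=|M(x)|^2$. The following hold uniformly in the initial direction and the initial depth in $[2\lambda,2\lambda+1]$.*

1. *If $b\le\lambda^{-2}$, the expected number of $2\lambda$-traps inside it is $\frac12+O(1/\lambda)$.*
2. *If $n\ge\lambda^4$, then $\mathbb P(\theta>n)\le C\lambda n^{-1/2}e^{-cb^2n}$.*
3. *If $\lambda\to\infty$, $n\ge\lambda^4$ and $n^{1/4}(x-a)\to y$ for some $a\in\mathcal A$, then $\mathbb P(\theta>n)\sim\lambda n^{-1/2}\Psi_a(y)$.*

*Proof.* Count time from the start of the trap, and put $\hat h_t=h_t-\lambda+2$. Then $\hat h_0=\lambda+O(1)$, $\hat h_t>0$ for $t\le\theta$, and $\hat h_\theta\le3$. During the trap, (3) holds with $\eta_t=0$. So $\hat h_t+bt$ is a martingale with bounded increments.

For $H>\hat h_0$, let $\tau'$ be the minimum of $\theta$ and the first time $\hat h_t\ge H$. Before $\tau'$, the process $\hat h_t(2H+6-\hat h_t)$ has drift at most $-c$. This and optional stopping give

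$$\mathbb E\tau'\le C\lambda H,\qquad \mathbb P(\hat h_{\tau'}\ge H)\le\frac{C\lambda}H,\qquad H\,\mathbb P(\hat h_{\tau'}\ge H)=\lambda+O(1+b\lambda H).\tag{6}$$

*Part 1.* Apply (6) with $H=3\lambda+O(1)$. From any depth within $1$ of $2\lambda$, the chain reaches depth $4\lambda$ before the trap ends with probability $\frac13+O(1/\lambda)$. Each $2\lambda$-trap ends at such a depth. Summing the geometric series proves the claim.

*Part 2.* With $H=\sqrt n$, (6) gives $\mathbb P(\theta>\lfloor n/2\rfloor)\le C\lambda/\sqrt n$. This suffices when $b\sqrt n\le1$. Otherwise take $H=bn/8$. On $\{\theta>n\}$ there are two cases.

- If $\hat h_{\lfloor n/2\rfloor}\le2H$, the martingale rises by at least $bn/4$ between times $\lfloor n/2\rfloor$ and $n$.
- Otherwise $\hat h$ reaches $H$, and the martingale then rises by at least $H-3$ within $n$ steps.

The strong Markov property, (6) and Azuma's maximal inequality bound each probability by $C\lambda n^{-1/2}e^{-cb^2n}$.

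*Part 3.* Here $b\sqrt n\to\beta:=|J_ay|^2$. Take $H=\varepsilon\sqrt n$. By (6),

$$\mathbb P(\tau'>\sqrt\varepsilon\,n)\le\frac{C\sqrt\varepsilon\,\lambda}{\sqrt n},\qquad \mathbb P(\hat h_{\tau'}\ge H,\ \tau'\le\sqrt\varepsilon\,n)=\frac{\lambda}{\varepsilon\sqrt n}\big(1+O(\varepsilon)+o(1)\big).$$

The directions in a trap are independent and identically distributed. Extend this sequence beyond $\theta$. The conditional variances of the martingale increments are $(u_{t-1}+M(x))^\top\mathrm{Cov}(u)(u_{t-1}+M(x))$, and their averages tend to $\sigma_a^2$. By the martingale functional central limit theorem, the rescaled path after reaching $H$ converges to $\varepsilon+\sigma_aW_s-\beta s$, with $W$ a Brownian motion.

This process stays positive up to time $s$ with probability

$$\Phi\Big(\frac{\varepsilon-\beta s}{\sigma_a\sqrt s}\Big)-e^{2\beta\varepsilon/\sigma_a^2}\,\Phi\Big(\frac{-\varepsilon-\beta s}{\sigma_a\sqrt s}\Big).$$

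As $\varepsilon\to0$, this equals $\varepsilon(\Psi_a(y)+o(1))$, uniformly for $s\in[1-\sqrt\varepsilon,1]$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### B.4 Where traps begin

For the $\lambda$-frozen chain started at a cap state $z$, let $\mu_\lambda^z=\mathbb E_z\sum_{j\le N}\delta_{X_j}$. By (5), its mass is at most $2$.

**Lemma 5.** *There is a function $\varrho_\lambda^z\ge0$, with supremum and $\frac12$-Hölder constant at most $\lambda^C$, such that*

$$\|\lambda\mu_\lambda^z-\varrho_\lambda^z\,dx\|_{\rm TV}\le Ce^{-c\lambda}.$$

*Proof.* **Step 1: a trap forgets its initial depth and direction.** Fix the position, and start at depth at least $2\lambda$. Observe the frozen chain when it first reaches depth at most $j$, for $j=2\lambda-4,2\lambda-8,\dots,\lambda$. The observed depth lies in $(j-1,j]$. We claim that the law of the next observation dominates $c$ times a probability law that does not depend on the current one.

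For $d=1$, all depths reachable from the cap are integers. A run of at most six directions $+1$ makes the next observation $(j-4,+1)$, which proves the claim.

For $d\ge2$, the law of the next three directions $v_1,v_2,v_3$ dominates $c$ times the product of uniform laws. After the first step, the depth lies in $(j-2,j+1]$. The other two steps subtract $v_2\cdot(v_1+v_3)$. When $v_1$ and $v_3$ are close to $e_1$, this quantity has density bounded below on $[-1.8,1.8]$. The final depth and direction therefore have joint density bounded below on the product of $[j-0.8,j-0.2]$ and a neighborhood of $e_1$. Depth $j-4$ has not yet been reached, so the claim follows.

There are at least $c\lambda$ observations. So two such starts at the same position give laws at the end of the trap that differ by at most $Ce^{-c\lambda}$ in total variation.

**Step 2: reflection changes little.** Add to the state a flag recording whether a trap is in progress. Let $\mathcal H$ assign to a state the expected counting measure of positions of later traps before $\tau$, under the frozen chain. Its mass is bounded. Along the frozen chain, the counting measure of traps begun so far, plus $\mathcal H$, is a martingale up to time $\tau$.

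Along the reflected chain, the same identity holds except for the changes in $\mathcal H$ caused by reflection. By Step 1, each change has norm at most $Ce^{-c\lambda}$. The reflected chain has $\mathbb E\tau\le C\lambda^2$. Its expected trap measure $\tilde\mu$ therefore satisfies $\|\tilde\mu-\mu_\lambda^z\|_{\rm TV}\le C\lambda^2e^{-c\lambda}$.

**Step 3: integration by parts in the lengths.** Work with the reflected chain. Fix a large multiple $n_0$ of $d$, independent of $\lambda$, and put

$$\Delta_s=-\eta_sg_s,\qquad V=\sum_{s<n_0}\Delta_s\Delta_s^\top,\qquad D_s=g_s\cdot\nabla_{g_s}.$$

Split the first $n_0$ steps into blocks of length $d$. By (F3) and the moment bounds, the following has conditional probability at least $1-C\varepsilon$ in each block: every $g_s$ has norm at most $1/\varepsilon$, and has distance at least $\varepsilon$ from the span of its predecessors in the block. The matrix of such a block has least singular value at least $c\varepsilon^{2d}$. Since $\eta_s\ge\eta_*e^{-\gamma n_0}$ for $s<n_0$,

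$$\mathbb P\big(\|V^{-1}\|>C\varepsilon^{-4d}\big)\le(C\varepsilon)^{n_0/d}.$$

Choose $n_0$ so that $\mathbb E\|V^{-1}\|^{4d}\le C$.

Let $F_n$ be the event that a trap begins at time $n<\tau$. It is empty unless $n\ge2\lambda>n_0$. This event and all learning rates depend only on the directions, so they are constant along the flow of $D_s$. Hence $D_sx_t=\Delta_s$ for $t>s$, and for $\phi\in C_c^\infty$,

$$\nabla\phi(x_n)=\sum_{s<n_0}V^{-1}\Delta_s\,D_s[\phi(x_n)].$$

Integrate by parts in each $\log|g_s|$, against the joint density $\prod_{t<n}p(g_t\mid x_t,\eta_t)$. This gives

$$\mathbb E[\mathbf 1_{F_n}\nabla\phi(x_n)]=-\mathbb E[\mathbf 1_{F_n}\phi(x_n)\,\Xi_n],\tag{7}$$

where

$$\Xi_n=\sum_{s<n_0}V^{-1}\Delta_s\Big(d+1-2\Delta_s^\top V^{-1}\Delta_s+\sum_{t<n}D_s\log p(g_t\mid x_t,\eta_t)\Big).$$

We have $\Delta_s^\top V^{-1}\Delta_s\le1$ and $|V^{-1}\Delta_s|\le\|V^{-1}\|^{1/2}$. Each term of the inner sum is at most $C|g_s|Q(|g_t|)$ in absolute value. Thus the integrands and their derivatives are integrable, which justifies (7), and $\|\Xi_n\|_{L^{4d}}\le Cn$. By Cauchy–Schwarz and (4),

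$$\sum_n\mathbb E[\mathbf 1_{F_n}|\Xi_n|^{2d}]\le C\sum_nn^{2d}e^{-cn/\lambda^2}\le\lambda^C.$$

Sum (7) over $n$ and apply Hölder's inequality. The distributional gradient of $\tilde\mu$ is then $\omega\tilde\mu$, for a vector field with $\|\omega\|_{L^{2d}(\tilde\mu)}\le\lambda^C$.

A finite measure whose gradient is a finite measure has a density. So $\tilde\mu$ has a density $\tilde\varrho\in W^{1,1}$ with $\nabla\tilde\varrho=\omega\tilde\varrho$. The chain rule gives $\|\tilde\varrho^{1/(2d)}\|_{W^{1,2d}}\le\lambda^C$. Morrey's embedding $W^{1,2d}(\mathbb R^d)\subset C^{0,1/2}(\mathbb R^d)$ now proves the lemma with $\varrho_\lambda^z=\lambda\tilde\varrho$. ∎

At a median point, the factor $\lambda^C$ can be removed.

**Lemma 6.** *For $a\in\mathcal A$, the values $\varrho_\lambda^z(a)$ converge uniformly in $z$ to a bounded function $\rho_a(z)$. Moreover, $\int\rho_a\,d\nu>0$.*

*Proof.* **Convergence.** Let $\phi$ be a fixed smooth bump function, rescaled to be a probability density on the ball of radius $e^{-c_1\lambda}$ about $a$. Choose $c_1>0$ small enough that its supremum and Lipschitz constant are absorbed by the exponential errors in Lemmas 3 and 5. Then

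$$\lambda\mu_\lambda^z(\phi)=\varrho_\lambda^z(a)+O(e^{-c\lambda}),\qquad 2\lambda\mu_{2\lambda}^z(\phi)=\varrho_{2\lambda}^z(a)+O(e^{-c\lambda}).\tag{8}$$

Use Lemma 3 to compare the original chain with both the $\lambda$-frozen and the $2\lambda$-frozen chain. In each, the number of $2\lambda$-traps has a bounded second moment, by Lemma 1. By Cauchy–Schwarz, $\mu_{2\lambda}^z(\phi)$ changes by $O(e^{-c\lambda})$ if we count the $2\lambda$-traps in the $\lambda$-frozen chain.

In that chain, every $2\lambda$-trap lies inside a $\lambda$-trap at the same position. On the support of $\phi$ we have $|M|^2\le\lambda^{-2}$. Lemma 4(1) and (8) give

$$\varrho_{2\lambda}^z(a)=\big(1+O(1/\lambda)\big)\varrho_\lambda^z(a)+O(e^{-c\lambda}).$$

The errors are summable over powers of two. This proves uniform convergence and boundedness. For large $\lambda$ it also gives

$$\rho_a(z)\ge\tfrac12\varrho_\lambda^z(a)-Ce^{-c\lambda}.\tag{9}$$

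**Positivity.** Under a reference law $\mathbb P^a$, draw $u_{-1}$ as in $\nu$, and draw the $g_t$ independently from $p(\cdot\mid a,0)$. Compute depths and frozen learning rates from them, starting at depth $0$. Put $k=\lceil\sqrt\lambda\rceil$ and $T=T_{2\lambda}$. For a small fixed $\varepsilon_0$, let $\mathcal E$ be the event that:

- $|\eta_*g_0+R'e_1+a|\le\frac14$;
- $u_t\cdot u_{t-1}\le-\frac12$ and $|g_t|\le\varepsilon_0$ for $1\le t<k$;
- $T\le\lambda^4$, and both $\ell_t>k/4$ and $|g_t|\le\lambda$ for $k\le t<T$.

Since $R'$ is large, the first condition implies $u_0\cdot u_{-1}\le-\frac12$. The first two conditions have probability at least $e^{-Ck}$ and imply $\ell_t\ge t/2$ for $t\le k$.

Because $M(a)=0$, the depth under $\mathbb P^a$ is a martingale away from the cap, with conditional variance bounded below. It reaches $2\lambda$ before $k/4$ with probability at least $1/\lambda$, and the mean exit time is $O(\lambda^2)$. The restrictions on time and on $|g_t|$ remove probability $O(\lambda^{-2})$. Hence $\mathbb P^a(\mathcal E)\ge e^{-C\sqrt\lambda}$.

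For fixed vectors $g_t$, the map $x_0\mapsto x_T$ is a translation. Given $x_T=x$ in the support of $\phi$, we have $x_t=x+\sum_{s=t}^{T-1}\eta_sg_s$. On $\mathcal E$, this puts $x_0$ within distance $1$ of $-R'e_1$, provided $\varepsilon_0$ is small and $\lambda$ is large. Changing variables and counting only the first trap gives

$$\int\mu_\lambda^z(\phi)\,\nu(dz)\ge c\int\phi(x)\,\mathbb E^a\Big[\mathbf 1_{\mathcal E}\prod_{t<T}\frac{p(g_t\mid x_t,\eta_t)}{p(g_t\mid a,0)}\Big]dx.$$

Each of the first $k$ factors is at least $c$. For $t\ge k$, we have $|x_t-a|+\eta_t\le\lambda^Ce^{-\gamma k/4}$. By Assumption 1, the product of the remaining factors is $1+o(1)$.

The right side is therefore at least $e^{-C\sqrt\lambda}$. For large $\lambda$ this dominates the errors in (8) and (9), so $\int\rho_a\,d\nu>0$. ∎

### B.5 Proof of Theorem 3

Let $\lambda$ be the power of two in $[\log^2n,2\log^2n)$. Errors of size $e^{-c\lambda}$ are then smaller than every power of $n$. It suffices to prove (2) for bounded Lipschitz $\phi$. By Lemma 3 we may use the frozen chain, and we may discard the exceptional event in (5).

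For $\sqrt n\le n'\le n$, let $I(n')$ be the expected number of traps longer than $n'$. Assumption 3 gives $|M(x)|\ge c\min\{1,\operatorname{dist}(x,\mathcal A)\}$. By Lemma 4(2), positions farther than $n^{-1/10}$ from $\mathcal A$ contribute negligibly. For $|x-a|\le n^{-1/10}$, Lemmas 5 and 6 give $\varrho_\lambda^z(x)=\rho_a(z)+o(1)$, uniformly.

Substitute $x=a+(n')^{-1/4}y$. Lemma 4(2) supplies the integrable bound $Ce^{-c|y|^4}$, so

$$I(n')\le C(n')^{-\alpha}.\tag{10}$$

Write $a(x)$ for a nearest median point to $x$. Lemma 4(3) and dominated convergence give

$$(n')^\alpha\,\mathbb E_z\sum_{j\le N}\mathbf 1\{\theta_j>n'\}\,\phi\big(a(X_j),(n')^{1/4}(X_j-a(X_j))\big)\to\sum_a\rho_a(z)\int\phi(a,y)\Psi_a(y)\,dy.\tag{11}$$

Call a trap *long* if its duration exceeds $n/\lambda^2$. After any trap, the expected number of further long traps is at most $C\lambda^2n^{-1/2}$, by Lemmas 1 and 4(2). So the expected number of pairs of long traps is at most

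$$C\,I(n/\lambda^2)\,\lambda^2n^{-1/2}=o(n^{-\alpha}).$$

We may therefore assume that there is at most one long trap. By (5), the rest of the excursion takes time at most $\lambda^4+n/\lambda=o(n)$. Hence, for each fixed $\varepsilon>0$,

$$\mathbb P_z(\tau>n)\le I((1-\varepsilon)n)+o(n^{-\alpha}).$$

With (10), this proves the uniform tail bound. With (11) and $\varepsilon\to0$, it proves the upper bound in (2) for $\phi=1$.

Conversely, if the single long trap has $\theta_j>n$, then it begins before time $n$ and is still in progress at time $n$. Thus $\tau>n$ and $x_n=X_j$. So (11) proves the lower bound in (2) for every $\phi\ge0$. Applying this also to $\|\phi\|_\infty-\phi$, and using the case $\phi=1$, proves (2). ∎

### B.6 Proofs of Theorems 1 and 2

Let $r_t$ be the probability that $t$ is one of the times $S_i$. Under $\mathbb P_\nu$, the time $S$ is the sum of the excursions from the cap that begin before $S$. By subadditivity and the Markov property,

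$$\mathbb E_\nu S^q\le\int\mathbb E_z\tau^q\,\pi(dz)<\infty\qquad\text{if }0<q\le1\text{ and }q<\alpha.\tag{12}$$

**Dimensions $d\ge3$.** Here $\alpha>1$, so $\mathbb E_\nu S<\infty$. The renewal theorem gives $r_t\to1/\mathbb E_\nu S$. Also

$$\mathbb P(Z_t\in\cdot)=\mathbb P(S_1>t,\ Z_t\in\cdot)+\sum_{k\le t}r_{t-k}\,\mathbb P_\nu(S>k,\ Z_k\in\cdot).$$

By dominated convergence, this converges in total variation to a law independent of the initial state. Each $x_t$ with $t\ge1$ has a density, so the limiting marginal does too. This proves Theorem 1(2).

**Renewal estimates for $d\le2$.** Put

$$\kappa_a=\int\rho_a\,d\pi\int\Psi_a(y)\,dy,\qquad \kappa=\sum_a\kappa_a,\qquad w_a=\kappa_a/\kappa.$$

Each $\kappa_a$ is finite and positive by Lemmas 2 and 6. Telescoping over excursions gives

$$1-\mathbb E_\nu e^{-sS}=\sum_ke^{-sk}\int\mathbb E_z(1-e^{-s\tau})\,\pi_k(dz).$$

Let $s\downarrow0$. By Theorem 3 and dominated convergence, this is asymptotic to $\kappa\Gamma(\frac14)s^{3/4}$ for $d=1$, and to $\kappa s\log(1/s)$ for $d=2$.

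We have $\sum_tr_te^{-st}=\mathbb Ee^{-sS_1}/(1-\mathbb E_\nu e^{-sS})$. Karamata's Tauberian theorem (Feller, 1971, XIII.5) therefore yields

$$\sum_{k\le t}r_k\sim\frac{t^{3/4}}{\kappa\,\Gamma(\frac14)\Gamma(\frac74)}\quad(d=1),\qquad \sum_{k\le t}r_k\sim\frac t{\kappa\log t}\quad(d=2).\tag{13}$$

For $d=2$, it also yields $\mathbb E_\nu\min(S,t)\sim\kappa\log t$.

We now use the following theorem of Uchiyama (2019). If a renewal process starts at $0$, has aperiodic positive integer gaps distributed as $S$, and $\mathbb E\min(S,t)$ is slowly varying, then the probability of a renewal at $t$ is asymptotic to $1/\mathbb E\min(S,t)$. Applying Fatou's lemma to the delay $S_1$, we obtain

$$\liminf_{t\to\infty}r_t\,\kappa\log t\ge1\qquad(d=2).\tag{14}$$

**Limit laws for $d\le2$.** Let $A_t$ be the time since the last visit to the cap, which is defined with probability tending to one. Fix $0<s_1<s_2<1$.

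- For $d=1$, let $\mathcal I_t=[s_1t,s_2t]$ and $B\sim\mathrm{Beta}(\frac14,\frac34)$.
- For $d=2$, let $\mathcal I_t=[t^{s_1},t^{s_2}]$ and let $B$ be uniform on $[0,1]$.

For each fixed $k$, summation by parts in (13) for $d=1$, or (14) for $d=2$, gives

$$\liminf_{t\to\infty}\ \kappa\sum_{n\in\mathcal I_t}r_{t-n-k}\,n^{-\alpha}\ge\mathbb P(s_1<B<s_2).\tag{15}$$

Decompose according to the last regeneration and the last cap visit. For bounded continuous $\phi\ge0$, fixed $k_0$ and large $t$,

$$\begin{aligned}&\mathbb E\big[\phi(a_t,A_t^{1/4}(x_t-a_t));\ A_t\in\mathcal I_t\big]\\&\qquad\ge\sum_{k\le k_0}\sum_{n\in\mathcal I_t}r_{t-n-k}\int\mathbb E_z\big[\phi(a_n,n^{1/4}(x_n-a_n));\ \tau>n\big]\,\pi_k(dz).\end{aligned}$$

Apply Theorem 3 and (15), and then let $k_0\to\infty$. The lower limit of the left side is at least

$$\mathbb P(s_1<B<s_2)\sum_aw_a\frac{\int\phi(a,y)\Psi_a(y)\,dy}{\int\Psi_a(y)\,dy}.$$

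These lower bounds describe a measure of total mass one, so they imply convergence in distribution. Thus $A_t/t\Rightarrow B$ for $d=1$, and $\log A_t/\log t\Rightarrow B$ for $d=2$. Jointly, the pair $(a_t,A_t^{1/4}(x_t-a_t))$ converges to a pair independent of $B$. Its first component has weights $w_a$, and its second has conditional density proportional to $\Psi_a$.

For $d=1$ we have $\sigma_a=1$, and multiplication by $J_a(A_t/t)^{-1/4}$ gives the first limit in Theorem 2. For $d=2$, the difference between $-4\log|x_t-a_t|$ and $\log A_t$ is bounded in probability, which gives the second limit. In both cases, $x_t\Rightarrow\sum_aw_a\delta_a$.

Also $A_t\to\infty$ in probability. The first observation in the proof of Lemma 1 gives, for each fixed $j$,

$$\mathbb P(\ell_t\le j)\le C(j)\,\mathbb P(A_{t+2j+3}\le2j+3)\to0.$$

So $\eta_t\to0$ in probability. This proves Theorem 1(1) and Theorem 2.

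**Sample paths and average learning rates.** The cap is visited infinitely often. At each visit, $|x_{t+1}-x_t|\ge\eta_*$ has conditional probability at least $c$. By the conditional Borel–Cantelli lemma, $x_t$ almost surely has no limit.

For every $0<q<3/4$, (12) and the Marcinkiewicz–Zygmund strong law give $S_i/i^{1/q}\to0$ almost surely. The number of regenerations before $T$, divided by $T^q$, therefore tends to infinity. Each regeneration contributes $\eta_*$ to $\sum_{t<T}\eta_t$, so $T^{1-q}\,\overline\eta_T\to\infty$.

Finally, Lemma 2 gives

$$\eta_*\sum_{t<T}r_t\le\mathbb E\sum_{t<T}\eta_t\le C+C\sum_{t<T}r_t.$$

The stated orders of $\mathbb E\overline\eta_T$ follow from (13) for $d\le2$, and from $r_t\to1/\mathbb E_\nu S$ for $d\ge3$. This proves Theorem 1(3). ∎
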